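# A Short Proof of Cybenko's Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove from first principles that networks with one hidden layer and any bounded sigmoidal activation function uniformly approximate every continuous function on a compact subset of $\mathbb{R}^n$. This contains Cybenko's theorem. A weighted average of samples of the target function is a quotient of two exponential sums, a geometric series removes the denominator, and each exponential is approximated by counting the integers below it. The proof uses no integrals, derivatives, or duality, and no form of the Weierstrass or Stone–Weierstrass theorem.

**Key words.** Neural networks, Universal approximation, Exponential sums.

## 1. Introduction

A neural network with one hidden layer and activation function $\sigma:\mathbb{R}\to\mathbb{R}$ computes a function of $x\in\mathbb{R}^n$ of the form

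$$\sum_{j=1}^{N}\alpha_j\,\sigma(y_j^{\mathrm T}x+\theta_j),\qquad y_j\in\mathbb{R}^n,\quad \alpha_j,\theta_j\in\mathbb{R}. \tag{1}$$

Cybenko [C, Theorem 2] proved that these functions are dense in the continuous functions on the unit cube whenever $\sigma$ is continuous and tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Our purpose is to give a short proof that needs only elementary facts about compact sets and the sum of a geometric series.

The standard proofs rest on substantial theorems. Cybenko's argument, which is still the one presented in the recent survey [MT], uses the Hahn–Banach theorem, the Riesz representation theorem, and uniqueness for Fourier transforms of measures. Funahashi [F] also uses Fourier analysis. Leshno *et al.* [LLPS] treat all continuous nonpolynomial $\sigma$ by reducing to polynomial approximation. The extension to bounded, possibly discontinuous sigmoidal functions is due to Jones [J]; see also [CCL]. Monico [M] has given a proof within undergraduate analysis, but for monotone $\sigma$ and three hidden layers. Sung [Su] reduces the number of layers in that approach to two.

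The simplest earlier proof that we know, and the closest to ours, is that of Hornik, Stinchcombe, and White [HSW], especially in the version with exponentials in place of cosines (see [T]). It has two steps. The Stone–Weierstrass theorem shows that sums of exponentials are dense, and a staircase of steep sigmoids approximates each exponential. The second step concerns a single variable, so the whole difficulty of several variables lies in the quoted theorem.

We keep this outline and dispense with the quoted theorem. Average finitely many values $f(z)$ with weights proportional to $e^{-\lambda|x-z|^2}$. For large $\lambda$ the result is close to $f(x)$. The factor $e^{-\lambda|x|^2}$ is common to all the weights and cancels, so the average is a quotient of exponential sums. A geometric series then turns the quotient into a limit of exponential sums. For the staircase we use the integer part of the exponential. A crude error bound suffices there, because rescaling makes it as small as we please.

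The ingredients are classical. Averages with normalized distance weights are familiar from Shepard's method [Sh] and from kernel regression. The cancellation of the quadratic term is standard in discriminant analysis [B, Section 4.2]. Density of such quotients appears in [NLM], where it is deduced from the Stone–Weierstrass theorem. The plan of approximating first by a quotient and then removing the denominator goes back to Runge's approach to polynomial approximation (see [P]), and staircase arguments occur in [HSW], [J], and [CCL]. Our contribution is the combination of these devices into the proof below, which we have not seen elsewhere.

Section 2 contains the two steps of the proof. Section 3 combines them into Cybenko's theorem and applies it to decision regions. Section 4, which is not needed for that theorem, recovers Cybenko's statements about discriminatory functions. Section 5 compares the proof with earlier ones.

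## 2. Main Results

Throughout, $K$ is a nonempty compact subset of $\mathbb{R}^n$, for example the cube $I_n=[0,1]^n$. We write $C(K)$ for the continuous real functions on $K$, $\|\cdot\|$ for the supremum norm on $K$, and $|x|$ for the Euclidean length of $x$. The letter $\ell$ always denotes an affine function, $\ell(x)=y^{\mathrm T}x+\theta$.

**Definition.** A function $\sigma:\mathbb{R}\to\mathbb{R}$ is *sigmoidal* if it has limit $0$ at $-\infty$ and limit $1$ at $+\infty$.

**Definition.** An *exponential sum* is a finite real linear combination of functions $e^{\ell}$.

Constants are exponential sums. So are sums and products of exponential sums, since $e^{\ell_1}e^{\ell_2}=e^{\ell_1+\ell_2}$.

**Theorem 1.** *Every $f\in C(K)$ is a uniform limit on $K$ of exponential sums.*

**Proof.** Let $\varepsilon>0$. Choose $\delta>0$ so that $|f(x)-f(z)|\le\varepsilon$ for all $x,z\in K$ with $|x-z|\le2\delta$. Choose $z_1,\dots,z_m\in K$ so that every point of $K$ is within $\delta$ of one of them. For $\lambda>0$ put

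$$w_j(x)=e^{\lambda(|x|^2-|x-z_j|^2)},\qquad P=\sum_{j=1}^m f(z_j)\,w_j,\qquad Q=\sum_{j=1}^m w_j .$$

The exponent equals $\lambda(2z_j^{\mathrm T}x-|z_j|^2)$, which is affine in $x$. Thus $P$ and $Q$ are exponential sums.

Given $x\in K$, take $i$ with $|x-z_i|\le\delta$. Whenever $|x-z_j|>2\delta$ we have $w_j(x)/Q(x)\le w_j(x)/w_i(x)\le e^{-3\lambda\delta^2}$. The positive numbers $w_j(x)/Q(x)$ sum to $1$, so separating these indices $j$ from the others gives

$$\left|\frac{P(x)}{Q(x)}-f(x)\right|\le\sum_{j=1}^m|f(z_j)-f(x)|\,\frac{w_j(x)}{Q(x)}\le\varepsilon+2m\|f\|e^{-3\lambda\delta^2}. \tag{2}$$

Fix $\lambda$ so large that the right side is less than $2\varepsilon$.

Put $c=1/\|Q\|$. Since $Q$ has a positive minimum on $K$, we have $\|1-cQ\|<1$, and hence

$$\frac PQ=\sum_{k=0}^{\infty}cP\,(1-cQ)^k\qquad\text{uniformly on }K. \tag{3}$$

The partial sums are exponential sums, and a long enough one is within $2\varepsilon$ of $f$. ∎

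It remains to replace each exponential by a network.

**Lemma 1.** *If $\sigma$ is bounded and sigmoidal, then every $e^{\ell}$ is a uniform limit on $K$ of sums of the form (1).*

**Proof.** Let $H$ be the indicator function of $[0,\infty)$, and let $M=\sup_t|\sigma(t)-H(t)|<\infty$. Take an integer $N\ge\|e^\ell\|$. Counting the positive integers $k\le e^{\ell(x)}$ gives

$$\lfloor e^{\ell(x)}\rfloor=\sum_{k=1}^N H(\ell(x)-\log k),\qquad x\in K. \tag{4}$$

Choose $\eta>0$ so that the $N$ intervals $(\log k-\eta,\log k+\eta)$ are disjoint. Then choose $a>0$ so large that $|\sigma(at)-H(t)|\le1/N$ for $|t|\ge\eta$. The function

$$G(x)=\sum_{k=1}^N\sigma\bigl(a(\ell(x)-\log k)\bigr)$$

has the form (1). At each $x$, its terms differ from the corresponding terms of (4) by at most $1/N$, with at most one exception. The exceptional difference is at most $M$, because $H(at)=H(t)$. Taking the integer part costs at most $1$, so

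$$\|G-e^\ell\|\le M+2 .$$

This bound does not depend on $\ell$. Apply the construction to $\ell+\log r$, where $r>0$, and divide by $r$. The result is a sum of the form (1) within $(M+2)/r$ of $e^\ell$. Now let $r\to\infty$. ∎

## 3. Application to Neural Networks

A continuous sigmoidal function is bounded. Cybenko's theorem is therefore the case of the following statement in which $\sigma$ is continuous and $K=I_n$.

**Theorem 2.** *Let $\sigma$ be bounded and sigmoidal. For every $f\in C(K)$ and $\varepsilon>0$, some sum $G$ of the form (1) satisfies $\|G-f\|<\varepsilon$.*

**Proof.** The uniform limits on $K$ of sums (1) form a linear space that is closed under uniform limits. It contains all exponential sums by Lemma 1, and so it contains $f$ by Theorem 1. ∎

This completes the proof of the main result. Because $K$ is arbitrary, the application to classification [C, Theorem 3] follows without Lusin's theorem.

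**Theorem 3.** *Let $\sigma$ be bounded and sigmoidal, let $A_1,\dots,A_p$ be a partition of $I_n$ into Lebesgue measurable sets, and let $f=j$ on $A_j$. For every $\varepsilon\in(0,1)$ there are a compact set $D\subset I_n$ of measure at least $1-\varepsilon$ and a sum $G$ of the form (1) with $|G-f|<\varepsilon$ on $D$.*

**Proof.** By inner regularity of Lebesgue measure, choose compact sets $D_j\subset A_j$ such that $A_j\setminus D_j$ has measure at most $\varepsilon/p$. Let $D$ be their union. The $D_j$ are disjoint and closed, so $f$ is continuous on $D$. Apply Theorem 2 with $K=D$. ∎

When $\varepsilon\le\frac12$, rounding $G$ to the nearest integer classifies every point of $D$ correctly.

## 4. Other Activation Functions

Cybenko calls $\sigma$ *discriminatory* if no nonzero finite signed Borel measure on $I_n$ annihilates all the functions $\sigma(y^{\mathrm T}x+\theta)$. He derives his theorem from two statements: bounded measurable sigmoidal functions are discriminatory [C, Lemma 1], and continuous discriminatory functions give dense sums [C, Theorem 1]. We have used neither, and we now recover both.

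The first follows from Theorem 2. If $\sigma$ is bounded, Borel measurable, and sigmoidal, a measure that annihilates the sums (1) also annihilates their uniform limits. It therefore annihilates $C(I_n)$ and is zero.

For the second, note that a polynomial is never discriminatory. If its degree is less than $d$, where $d\ge1$, then its $d$th differences vanish. So the measure with mass $(-1)^j\binom dj$ at $(j/d,0,\dots,0)$, for $0\le j\le d$, annihilates every sum (1). It is thus enough to prove the following result of [LLPS]. The smoothing and differentiation below are their argument, while Theorem 1 supplies the passage to several variables.

**Theorem 4.** *If $\sigma$ is continuous and is not a polynomial, then the sums (1) are dense in $C(K)$.*

**Proof.** Let $W$ consist of the continuous functions on $\mathbb{R}$ that can be approximated, uniformly on each bounded interval, by linear combinations of the functions $\sigma(at+b)$ with $a,b\in\mathbb{R}$. This linear space is closed under affine substitutions in $t$ and under locally uniform limits. If $e^t\in W$, then substituting $t=\ell(x)$ gives the conclusion of Lemma 1, and Theorem 1 finishes the proof. By the exponential series, it suffices to show that $t^k\in W$ for each $k\ge0$.

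For $h>0$ put $T_hg(t)=h^{-1}\int_0^hg(t+s)\,ds$. Riemann sums show that $T_h$ maps $W$ into itself. Hence $T_h^k\sigma$ lies in $W$. It has $k$ continuous derivatives and tends to $\sigma$ as $h\to0$. Polynomials of degree less than $k$ are closed under pointwise limits, by Lagrange interpolation, and $\sigma$ is not one of them. So for some $h$ and $b$, the function $g=T_h^k\sigma$ satisfies $g^{(k)}(b)\ne0$.

Differentiate $g(at+b)$ with respect to $a$, $k$ times in succession. By the mean value theorem, the difference quotients at each stage converge locally uniformly in $t$. Hence $t^kg^{(k)}(at+b)\in W$ for every $a$. Setting $a=0$ gives $t^k\in W$. ∎

## 5. Summary

Cybenko's theorem follows from the averaging estimate (2), the geometric series (3), and the counting identity (4). Neither continuity nor monotonicity of the bounded sigmoidal function is needed. Table 1 lists what the various proofs rely on.

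**Table 1**

| Proof | Activation | Hidden layers | Main tools |
|---|---|---|---|
| [C] | Continuous sigmoidal | 1 | Hahn–Banach, Riesz representation, bounded convergence, Fourier uniqueness |
| [F] | Continuous monotone sigmoidal | 1 | Fourier integrals, Paley–Wiener theory |
| [HSW] | Monotone sigmoidal | 1 | Stone–Weierstrass |
| [LLPS] | Nonpolynomial | 1 | Smoothing, Weierstrass, density of ridge functions |
| [M] | Continuous increasing sigmoidal | 3 | Compactness, three separation lemmas |
| [Su] | Continuous strictly monotone sigmoidal, or ReLU | 2 | Averaging over rotations, Tietze-type iteration |
| Theorem 2 | Bounded sigmoidal | 1 | Compactness, geometric series |

A reader who takes the Stone–Weierstrass theorem for granted can replace the proof of Theorem 1 by a citation, and will then have essentially the known two-step proof. The saving appears when both arguments are written out in full. The usual proof of that theorem [R, Theorem 7.32] approximates $|t|$ by polynomials, deduces closure under maxima and minima, interpolates at pairs of points, and makes two successive covering arguments. The elementary proof in [BD] separates points from closed sets, then separates pairs of closed sets, and finally sums over levels of $f$. Here (2) and (3) replace all of this.

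One could instead use Bernstein polynomials in the variables $e^{x_i}$, or a trigonometric kernel. Those routes need an estimate like (2) and, to obtain it, either moment identities or an extension of $f$ and an estimate of the kernel. We avoid that work by dividing the weights by their own sum, which (3) permits.

The construction is explicit and uses only finitely many values of $f$. It is not economical, since the ratio in (3) can be extremely close to $1$, and we make no claim about the number of nodes that a good approximation requires.
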